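# How Many Tests Does Deterministic Diagnosis from First Principles Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Grastien, Haslum and Thiébaux generalised Reiter's theory of diagnosis to arbitrary hypothesis spaces. Their algorithms question a solver through tests, which are conjunctions of ancestor and descendant properties and their negations. They prove termination, but leave open how few tests can suffice. We answer this question for deterministic strategies that see the system only through tests of polynomial size, against a worst-case solver.

Consider $n$ faults and at most $m\le n$ minimal candidates, in which no fault occurs more than $n^2$ times. Fault sequences require $\Theta(m\log n)$ tests. Fault sets require $\sqrt{mn}$ tests, up to logarithmic factors. Fault multisets require $\Theta(m\sqrt{n\log n})$ tests. The number of tests therefore does not follow the abstraction hierarchy. For sets, candidates can share the cost of the search, whereas for multisets each must be paid for in full.

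The lower bounds are unconditional. The upper bounds count tests only, and our strategies for sets and multisets may take exponential time to choose their tests.

## 1 Introduction

Diagnosis from first principles looks for the preferred hypotheses that are consistent with a system model and an observation (Reiter, 1987). Grastien, Haslum and Thiébaux (2023), henceforth GHT, divide this task between two components. A *strategy* explores a partially ordered hypothesis space. A *test solver* tells it whether a symbolically described set of hypotheses contains a candidate. The same design serves whether a hypothesis records which faults occurred (the set space, SHS), how often they occurred (the multiset space, MHS), or in what order (the sequence space, SqHS).

Each test is a satisfiability or planning problem, so the number of tests is a natural measure of a strategy. Suppose there are $n$ faults and at most $m$ minimal candidates, in which each fault occurs at most $N$ times. Confined to such hypotheses, GHT's strategy PLS+r uses $O(mnN)$ tests. Work on satisfiability shows that a single extremal solution can sometimes be found with about $\sqrt n$ simple calls (Kullmann & Marques-Silva, 2015). We ask how far any deterministic strategy can go when the *whole* minimal diagnosis is required.

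One might expect the cost to be $m$ times the cost of one candidate. One might also expect it to increase from SHS to MHS to SqHS, since each space refines the previous one. Both expectations are wrong. For $m\le n$, $N=n^2$, and tests limited to a sufficiently large polynomial number of properties, we prove the following bounds.

| Space | Lower bound | Upper bound |
|---|---|---|
| Sequences | $\Omega(m\log n)$ | $O(m\log n)$ |
| Sets | $\Omega(\sqrt{mn/\log n})$ | $O(\sqrt{mn}\,\log^2 n)$ |
| Multisets | $\Omega(m\sqrt{n\log n})$ | $O(m\sqrt{n\log n})$ |

At $m=\lceil\sqrt n\rceil$, the three costs are about $n^{1/2}$, $n^{3/4}$ and $n$. The gap between sequences and multisets appears even on systems whose two minimal diagnoses carry the same information.

There are two main constructions. The first is a solver that hides each minimal multiset behind the previous one, so that the searches for them cannot be combined. The second is a strategy showing that, for sets, the searches can always be combined.

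Section 2 illustrates the differences between the spaces, and Section 3 defines the model and states the main theorem. Section 4 examines what a small test can express. Section 5 proves the lower bounds and Section 6 gives the matching strategies. Section 7 discusses earlier work, and Section 8 lists what remains open.

## 2 Motivating Examples

### 2.1 Counting with a Sequence

Suppose the faults occur at most once each, always in the order $f_1,\dots,f_n$. We wish to test whether at most $k$ of them occurred, where $0<k<n$. In SHS this takes $\binom n{k+1}$ properties, one to exclude each set of $k+1$ faults. In SqHS it takes one property, that of being a subsequence of $(f_n\cdots f_1)^k$.

### 2.2 Sharing a Failure

Suppose each minimal candidate contains a marker fault of its own. One test can then put a different question about each candidate. A success returns information about just one of them, but a failure answers every question at once. Balancing these two outcomes leads to the bound $\sqrt{mn}$.

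### 2.3 Hiding Behind a Candidate

The count vectors $(2,2,2)$, $(1,5,5)$ and $(1,4,8)$ are pairwise incomparable. Each is below its predecessor by one unit in one coordinate, and is higher in the coordinates not yet used in this way. A solver can conceal such a candidate until its predecessor is almost completely known. Repeating the trick requires room to raise the counts, which sets do not have.

## 3 The Test Complexity of Diagnosis

### 3.1 Hypotheses and Tests

Let $F=\{f_1,\dots,f_n\}$, with $n\ge2$. The three spaces are:

- SHS, the set $2^F$ ordered by inclusion;
- MHS, the set $\mathbb N^F$ ordered coordinatewise;
- SqHS, the set $F^*$ ordered by the subsequence relation.

We write $\preceq$ for each order. A system and an observation determine a set $\Delta$ of hypotheses, called *candidates*. The *minimal diagnosis* $\Delta_\preceq$ is the set of minimal elements of $\Delta$. Every candidate lies above one of these.

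A hypothesis $h$ has property $p_{\rm desc}(u)$ if $u\preceq h$, and property $p_{\rm anc}(u)$ if $h\preceq u$. A *test* is a finite set $P$ of such properties and their negations, and its *size* is $|P|$. A hypothesis *passes* $P$ if it has every property in $P$.

Given $P$, the solver returns any candidate that passes. If there is none, the test *fails*, and the solver returns a *conflict*: a subset of $P$ that no candidate passes. As in GHT, the conflict may be $P$ itself.

We often use the following observation. If a test contains only properties of the forms $p_{\rm anc}(u)$ and $\neg p_{\rm desc}(u)$, then everything below a passing hypothesis also passes. For a set $S$ of hypotheses, put
$$\mathrm{new}(S)=\{\neg p_{\rm desc}(\delta):\delta\in S\}.$$

### 3.2 The Cost of a Strategy

A hypothesis is *$N$-bounded* if no fault occurs in it more than $N$ times. For integers $m,N\ge1$, an *$(m,N)$-instance* is a set $\Delta$ with at most $m$ minimal elements, all $N$-bounded. For SHS we always take $N=1$.

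**Definition 1.** $T_{\mathbb H}(n,m,N,s)$ is the least worst-case number of tests with which a deterministic strategy computes $\Delta_\preceq$ in the space $\mathbb H$, using tests of size at most $s$. The worst case is over all $(m,N)$-instances and all valid answers. The strategy knows $n,m,N,s$ and learns about $\Delta$ only through its tests.

**Theorem 1.**

(a) *Fix an integer $c\ge10$. Let $s=n^c$ and $1\le m\le n$, and let $N=n^2$ in MHS and SqHS. As $n\to\infty$, uniformly in $m$,*
$$T_{\rm SqHS}=\Theta(m\log n),\qquad T_{\rm MHS}=\Theta\big(m\sqrt{n\log n}\big),$$
$$\Omega\big(\sqrt{mn/\log n}\big)\le T_{\rm SHS}\le O\big(\sqrt{mn}\,\log^2n\big).$$

(b) *Let $n,m,N$ be arbitrary, provided the space contains $m$ pairwise incomparable $N$-bounded hypotheses. Let $s=(2mnN)^c$ for a sufficiently large fixed integer $c$. Up to factors polynomial in $\log(2mnN)$:*

- *$T_{\rm SqHS}$ is $m$;*
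- *$T_{\rm SHS}$ is $m+\sqrt{mn}$;*
- *if $\min(m,N)\le n$, then $T_{\rm MHS}$ is $m+\sqrt{mn\min(m,N)}$.*

The proof is assembled in Section 6.4.

## 4 What a Small Test Can Express

### 4.1 Tests on a Box of Multisets

For $z\preceq w$ in MHS, the *box* $[z,w]$ is $\{h:z\preceq h\preceq w\}$. The first lemma lets a solver answer any small test while keeping a large box of possibilities.

**Lemma 1.** *Let $X=[z,w]$, let $P$ be an MHS test of size at most $s$, and let $b\ge\lambda\ge\ln(2sn)$. At least one of the following holds.*

(i) *There is a box $X'\subseteq X$ with $|X'|\ge e^{-b}|X|$, no member of which passes $P$.*

(ii) *Some $y\in X$ passes $P$ and satisfies $|[z,y]|\ge e^{-4n\lambda/b}|X|$.*

**Proof.** Call a sub-box of $X$ a *corner* if each of its sides is an initial or a final segment of the corresponding side of $X$. The members of $X$ that violate $\neg p_{\rm desc}(u)$, or $\neg p_{\rm anc}(u)$, form a corner or the empty set. Those that violate $p_{\rm desc}(u)$, or $p_{\rm anc}(u)$, form a union of at most $n$ corners. So the members of $X$ that do not pass $P$ form a union of at most $sn$ corners. Assume (i) is false. Then each of these corners has fewer than $e^{-b}|X|$ elements.

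Let $\theta=\lambda/b\le1$ and $\ell_f=w(f)-z(f)+1$. Draw independent variables $Y_f\in[0,1)$ with $\Pr(Y_f<q)=q^\theta$, and set
$$y(f)=w(f)-\lfloor \ell_fY_f\rfloor .$$
A final segment holding a fraction $q$ of its side contains $y(f)$ with probability $q^\theta$. For an initial segment, the probability is $1-(1-q)^\theta\le q\le q^\theta$. Each of our corners therefore contains $y$ with probability less than $e^{-b\theta}\le 1/(2sn)$. Hence $y$ passes $P$ with probability greater than $1/2$.

Moreover, $|[z,y]|/|X|\ge\prod_f(1-Y_f)$, and
$$\mathbb E[-\ln(1-Y_f)]=\sum_{j\ge1}\frac{\mathbb E[Y_f^j]}{j}=\sum_{j\ge1}\frac{\theta}{j(j+\theta)}<2\theta .$$
By Markov's inequality, $|[z,y]|\ge e^{-4n\theta}|X|$ with probability greater than $1/2$. Some $y$ meets both requirements. □

### 4.2 Approximate Counting on Sets

A small SHS test cannot in general count exactly, but a random one can count approximately.

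**Lemma 2.** *Let $V\subseteq F$, let $E>0$ and $\beta\ge1$ be reals, and let $\sigma\ge4n^2$ be an integer. There is a random test, written $\mathrm{sieve}(V,E,\beta)$, made of at most $\sigma$ properties $\neg p_{\rm desc}(B)$ with $B\subseteq V$, such that:*

(i) *in every outcome, each $h$ that passes has $|V\setminus h|>E/(6\beta)$;*

(ii) *each fixed $h$ with $|V\setminus h|\ge E$ passes with probability at least $1-\sigma^{-\beta}$.*

**Proof.** Draw $\sigma$ independent sets $B$. Each contains each element of $V$ independently with probability $1-\sigma^{-3\beta/E}$, so that
$$\Pr(B\subseteq h)=\sigma^{-3\beta|V\setminus h|/E}.$$
If $|V\setminus h|\le E/(6\beta)$, then $h$ passes with probability at most $(1-\sigma^{-1/2})^\sigma\le e^{-2n}$. By a union bound over the $2^n$ hypotheses, the conclusion of (i) holds with probability at least $1/2$. Define the sieve by conditioning on this event.

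If $|V\setminus h|\ge E$, the conditional probability that $h$ does not pass is at most $2\sigma^{1-3\beta}\le\sigma^{-\beta}$. □

### 4.3 Exact Counting on Sequences

Order the faults by their indices. Let $\alpha(h)$ be the least number of non-decreasing words whose concatenation is $h$. Let $\gamma(h)$ be the corresponding number for strictly decreasing words. Put
$$W_\uparrow=f_1^Nf_2^N\cdots f_n^N,\qquad W_\downarrow=f_n\cdots f_2f_1 .$$

**Lemma 3.**

(i) *$h\preceq W_\downarrow^{\,i}$ if and only if $\gamma(h)\le i$.*

(ii) *If $h\preceq W_\uparrow^{\,j}$, then $\alpha(h)\le j$. The converse holds when $h$ is $N$-bounded.*

(iii) *$\alpha(h)+\gamma(h)$ is a strictly increasing function of the length $|h|$.*

**Proof.** The subsequences of $W_\downarrow$ are the strictly decreasing words. Those of $W_\uparrow$ are the $N$-bounded non-decreasing words. This gives (i) and (ii).

Each pair of adjacent letters forces a cut in exactly one of the two factorisations, and no other cuts are needed. The sum in (iii) is thus $|h|+1$ for non-empty $h$. It is $0$ for the empty word. □

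## 5 Lower Bounds in Different Settings

In this section the solver always returns the whole test as its conflict. A correct strategy cannot stop while two instances with different minimal diagnoses are consistent with the answers it has received.

### 5.1 Sets and Multisets

Our solver runs $r$ *lanes* side by side, as in Section 2.2. Within each lane it hides $d$ candidates one behind another, as in Section 2.3.

**Theorem 2.** *Let $\lambda=\ln(2snN)$. Let $r$ and $d$ be positive integers such that*
$$rd\le m,\qquad r\le\frac n{200\lambda},\qquad d\le1+\frac n4,\qquad M:=\Big\lfloor\frac{N+1}d\Big\rfloor\ge2 .$$
*Then*
$$T_{\rm MHS}(n,m,N,s)\ \ge\ \frac d8\sqrt{\frac{rn}{\lambda}}\;\ln M .$$
*For $N=1$, the same bound holds for $T_{\rm SHS}$.*

**Proof.** Put $\kappa=2\sqrt{rn\lambda}$ and $b=\kappa/r$. The assumptions give
$$\ln M\le\lambda\le b\le\kappa\le\tfrac n4\ln M,\qquad 4n\lambda/b=\kappa. \tag{1}$$

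*State of the solver.* The solver maintains a set $K$ of declared candidates, initially empty. It reserves $r$ faults as markers. In every hypothesis of lane $j$, marker $j$ occurs once and the other markers do not occur.

Each lane goes through stages $1,\dots,d$, and is *live* until it has closed stage $d$. A live lane has a set of *active* faults and a box $X$, on which every inactive fault has a fixed value. Initially all faults except the markers are active. One fault becomes inactive at each change of stage, so at least $n-r-(d-1)\ge n/2$ are always active.

At the start of stage $i$, each active fault ranges over $\{(i-1)M,\dots,iM-1\}$. Call $\ln|X|$ the *volume* of the lane. A stage starts with volume at least $\frac n2\ln M\ge2\kappa$.

During stage $i$, let $X^+$ be the set of hypotheses obtained as follows. Take a member of $X$, keep the value of one active fault, and replace the values of all other active faults by integers in $[iM,N]$.

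*Answers.* On a test $P$, the solver uses the first rule that applies.

1. If a member of $K$ passes $P$, return it.
2. If, in some live lane, a member $h$ of $X^+$ passes $P$, return $h$ and add it to $K$. Let $f$ be the fault whose value was kept. Replace that lane's box by $\{x\in X:x(f)=h(f)\}$.
3. If Lemma 1(ii) holds for the box $[z,w]$ of some live lane, return its $y$ and add it to $K$. Replace that box by $[z,y]$.
4. Otherwise Lemma 1(i) holds in every live lane. Replace each box by its $X'$ and report failure.

Rule 2 costs one lane at most $\ln M$ of volume. Rule 3 costs one lane at most $\kappa$. Rule 4 costs each lane at most $b$. By (1), **a test removes at most $\kappa$ of volume in total**.

*Closing a stage.* After each answer, every live lane of volume at most $\kappa$ closes its stage. Its volume exceeded $\kappa$ before the answer, so it is still positive. Its box $[z,w]$ therefore has an active fault $f$ with $z(f)<w(f)$. The solver adds $w$ to $K$ and calls it the *leader* of the stage. Unless this was stage $d$, it makes $f$ inactive with value $z(f)$ and starts the next stage.

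*Invariants.* Three facts hold throughout.

(a) No member of $K$ or of a current box passes a test that has failed. Immediately after rule 4, no member of $K$ or of any set $X\cup X^+$ passes $P$. Every later addition to $K$ comes from one of the sets $X\cup X^+$, so it suffices to see that these only shrink. This is clear within a stage. At a change of stage, both the new box and its new set $X^+$ lie in the old $X^+$.

(b) A hypothesis returned by rule 2 or 3 lies above every member of the resulting box. It thus lies above every later box of that stage, and above the stage's leader.

(c) No member of a current box lies above a leader, or above a member of another lane's box. Across lanes, the markers ensure this. Within a lane, the fault made inactive when a leader was declared remains strictly below its value in that leader.

*Conclusion.* Choose any point $x_j$ in the box of each live lane $j$. Let $\Delta$ consist of $K$ and the chosen points. By (a), $\Delta$ is consistent with every answer. By (b), each member of $\Delta$ lies above a leader or a chosen point. There are at most $rd\le m$ leaders and chosen points, so $\Delta$ is an $(m,N)$-instance.

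By (c), each $x_j$ is minimal in $\Delta$, and no other member of its box is a minimal candidate. A live lane has at least two choices of $x_j$, and these give different minimal diagnoses. The strategy therefore cannot stop until all $rd$ stages have closed.

Each stage loses at least $\frac n2\ln M-\kappa\ge\frac n4\ln M$ of volume. The number of tests is thus at least $rdn\ln M/(4\kappa)$, which is the stated bound.

If $N=1$, every hypothesis used is a $0/1$ vector. On such vectors an SHS test is an MHS test of the same size. □

### 5.2 Tests of Any Size

**Theorem 3.** *The following hold for every $s$.*

(i) *If a space contains $m$ pairwise incomparable $N$-bounded hypotheses, at least $m$ tests are needed.*

(ii) *$T_{\rm MHS}$ and $T_{\rm SqHS}$ are at least $\min(m,n)\,(\lfloor\log_2(N+1)\rfloor-1)$.*

**Proof.** (i) Let $\Delta$ consist of these $m$ hypotheses. If some $\delta\in\Delta$ has never been returned, then $\Delta\setminus\{\delta\}$ is also consistent with the answers.

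(ii) In SqHS the solver uses only non-decreasing words. These are ordered exactly as their count vectors, so we treat both spaces with $N$-bounded vectors. Let $k=\lfloor\log_2(N+1)\rfloor$. We may assume $k\ge2$.

The solver keeps a set $K$ of declared candidates and plays stages $i=1,\dots,\min(m,n)$. In stage $i$ it has fixed numbers $a_1,\dots,a_{i-1}$ and an interval $I$, initially $\{0,\dots,2^k-1\}$. Write $x(t)=(a_1,\dots,a_{i-1},t,0,\dots,0)$. Let $t^*$ be the least element of the upper half of $I$. A test is answered by the first rule that applies.

1. If a member of $K$ passes, return it.
2. If some vector $h\succeq x(t^*)$ passes, return it, add it to $K$, and keep the lower half of $I$.
3. Otherwise report failure and keep the upper half of $I$.

When $I$ has two elements, call them $a_i$ and $a_i+1$. The solver then adds $\delta_i=x(a_i+1)$ to $K$ and ends the stage. Each stage takes at least $k-1$ tests.

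After a failure, all vectors subsequently added to $K$ lie above the $x(t^*)$ of that failure. So do all later vectors $x(t)$ with $t\in I$. Hence during stage $i$ the set $K\cup\{x(t)\}$ is consistent with the answers for every $t\in I$.

The minimal elements of this set are among $\delta_1,\dots,\delta_{i-1},x(t)$. They include $x(t)$, which is smaller than $\delta_j$ in coordinate $j$ for each $j<i$. Different values of $t$ thus give different minimal diagnoses, and the strategy must complete every stage. □

## 6 Diagnosis Strategies

### 6.1 A Strategy for Sequences

**Algorithm 1.** Start with $S=\emptyset$ and repeat the following steps.

1. By binary search, find the least $i\in[0,nN]$ for which $P=\mathrm{new}(S)\cup\{p_{\rm anc}(W_\downarrow^{\,i})\}$ succeeds. If there is none, return $S$.
2. By binary search, find the least $j\in[0,nN]$ for which $P\cup\{p_{\rm anc}(W_\uparrow^{\,j})\}$ succeeds.
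3. Add to $S$ the candidate $h$ returned by that test.

**Theorem 4.** *Algorithm 1 computes the minimal diagnosis of every $(m,N)$-instance of SqHS. It uses $O(m\log(nN))$ tests of size at most $m+2$.*

**Proof.** Assume inductively that $S\subseteq\Delta_\preceq$. A minimal candidate outside $S$ has length at most $nN$, so it passes the test of step 1 with $i=nN$. Thus the algorithm does not stop early. If $P$ succeeds, some minimal candidate passes $P$. It also passes the test of step 2 with $j=nN$, so $j$ exists.

Let $\delta\preceq h$ be a minimal candidate. It passes the same test as $h$, so $\delta\notin S$. By Lemma 3 and the minimality of $i$ and $j$,
$$\gamma(\delta)=i\ge\gamma(h),\qquad \alpha(\delta)=j\ge\alpha(h).$$
Lemma 3(iii) gives $|\delta|\ge|h|$, so $h=\delta$. There are at most $2m+1$ binary searches. □

The words $W_\downarrow^{\,i}$ and $W_\uparrow^{\,j}$ have length at most $(nN)^2$. The tests are therefore small even when measured in letters.

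### 6.2 A Strategy for Multisets

We first show how to refine one candidate in the set space.

**Lemma 4.** *Let $\sigma\ge4n^2$. Given an SHS candidate $w$, a minimal candidate below it can be found deterministically with $O(\sqrt{n/\log\sigma}+\log n)$ tests. Each test consists of $p_{\rm anc}$ of a known candidate and an outcome of a sieve.*

**Proof.** Let $n'$ be the power of two with $n<n'\le2n$. We run phases $j=0,\dots,\log_2n'-1$, with $E=n'/2^{j+1}$. At the start of a phase, every candidate $x\subseteq w$ has $|w\setminus x|<2E$. The phase shrinks $w$ until this holds with $E$ in place of $2E$. The last phase has $E=1$, and leaves $w$ minimal.

At the start of phase $j$, let
$$\Lambda=\{x\subseteq w:E\le|w\setminus x|<2E\}.$$
Then $|\Lambda|\le(en'/2E)^{2E}$, so $\ln|\Lambda|\le H_j:=(1+j)n'/2^j$ when $\Lambda$ is non-empty. Set $\beta=\max(1,\sqrt{H_j/\ln\sigma})$.

While $\Lambda\ne\emptyset$, choose an outcome $Q$ of $\mathrm{sieve}(w,E,\beta)$ that rejects at most a fraction $\sigma^{-\beta}$ of $\Lambda$. One exists by averaging. Test $Q\cup\{p_{\rm anc}(w)\}$.

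- On failure, delete from $\Lambda$ the members that pass.
- On success, replace $w$ by the returned candidate. Keep in $\Lambda$ only those $x\subseteq w$ with $|w\setminus x|\ge E$.

Throughout, $\Lambda$ contains every candidate $x\subseteq w$ with $|w\setminus x|\ge E$. So the phase has reached its goal when $\Lambda$ is empty.

Each success removes more than $E/(6\beta)$ faults from $w$, and fewer than $2E$ can be removed in the phase. There are thus at most $12\beta$ successes. There are at most $1+H_j/(\beta\ln\sigma)$ failures. The phase costs $O(1+\sqrt{H_j/\ln\sigma})$ tests, and $\sum_j\sqrt{H_j}=O(\sqrt n)$. □

**Theorem 5.** *If $s>\max(m,4n^2)$, then*
$$T_{\rm MHS}(n,m,N,s)=O\Big(m\big(\sqrt{n/\log s}+\log n\big)\log(N+1)\Big).$$

**Proof.** Let $\top=(N,\dots,N)$, and let $S$ hold the minimal candidates found so far. Test $\mathrm{new}(S)\cup\{p_{\rm anc}(\top)\}$. If the test fails, $S=\Delta_\preceq$. Otherwise it returns a candidate $w$, and any minimal candidate below $w$ is new.

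To find one, maintain a vector $z$, initially $0$, such that every candidate below $w$ lies in $[z,w]$. One round works as follows. Define
$$F'=\{f:z(f)<w(f)\},\qquad t(f)=\Big\lceil\frac{z(f)+w(f)}2\Big\rceil,\qquad \pi(h)=\{f\in F':h(f)\ge t(f)\}.$$
Apply Lemma 4, with $\sigma=s-1$, to the set family $\{\pi(h):h\in\Delta,\ h\preceq w\}$, starting from $\pi(w)=F'$. Its tests translate into MHS property by property.

- $\neg p_{\rm desc}(B)$ becomes $\neg p_{\rm desc}(u)$, where $u$ equals $t$ on $B$ and $0$ elsewhere.
- $p_{\rm anc}(A)$ becomes $p_{\rm anc}(v)$, where $v$ equals $t-1$ on $F'\setminus A$ and $w$ elsewhere.

We obtain a candidate $w'\preceq w$ for which $\pi(w')$ is minimal in the family. Every candidate below $w'$ has the same image under $\pi$. We may therefore set $z(f):=t(f)$ for $f\in\pi(w')$, and $w:=w'$.

This at least halves each difference $w(f)-z(f)$. After at most $\lfloor\log_2N\rfloor+1$ rounds we have $z=w$, and $w$ is minimal. □

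### 6.3 A Strategy for Sets

To go below $m\sqrt n$, we must refine many candidates together and let them share the failed tests. The difficulty is that a returned candidate does not say which minimal candidate lies beneath it. We therefore do not know which earlier answers to intersect it with.

Our strategy keeps *all* intersections of earlier answers, with weights. It raises the weight of an intersection when an answer suggests that it matters. A sample drawn according to the weights then gives a small test.

Fix the parameters
$$\beta=\Big\lceil\frac{\sqrt{n/m}}{\ln n}\Big\rceil,\qquad R=\lceil m(24\beta\ln n+1)\rceil,\qquad g=6nR^2,\qquad\sigma=16g^2 .$$
The strategy maintains three objects:

- the set $S$ of minimal candidates found;
- a set $\Lambda\subseteq2^F$ of hypotheses not yet eliminated, all of which pass $\mathrm{new}(S)$;
- a weight $\mu(V)\ge0$ for each $V\subseteq F$.

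Define
$$\Psi(\Lambda)=\sum_{x\in\Lambda}\sigma^{-|x|},\qquad L=\beta+\min_{x\in\Lambda}|x| .$$
A set $V$ is *large* if $|V|>L$. A hypothesis $h$ is *near* $V$ if $V$ is large and $|V\setminus h|\le(|V|-L)/(12\beta)$.

**Lemma 5.** *Suppose $\Lambda\neq\emptyset$ and the total weight is positive and at most $6R^2$.*

(i) *There is a test $P\supseteq\mathrm{new}(S)$, of at most $|S|+g\sigma$ properties of the form $\neg p_{\rm desc}(\cdot)$, with two features. First, for each $h$ that passes $P$, the sets that $h$ is near have total weight at most $1$. Second, the set $\Lambda'$ of members of $\Lambda$ that do not pass $P$ satisfies $\Psi(\Lambda')\le\sigma^{-\beta/2}\Psi(\Lambda)$.*

(ii) *For each $h$ with $|h|>L$, there is an outcome $Q$ of $\mathrm{sieve}(h,|h|-L,1)$ whose exceptional sets have total weight at most $1$. Here $V$ is* exceptional *if $|V\cap h|\le L$ and $V\cap h$ does not pass $Q$.*

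**Proof.** (i) Draw $g$ sets independently, with probabilities proportional to $\mu$. Suppose the sets that some $h$ is near weigh more than $1$. The sample misses all of them with probability at most $(1-1/(6R^2))^g\le e^{-n}$. Since $2^ne^{-n}<1$, some sample contains, for every such $h$, a set that $h$ is near. Let $\mathcal G$ be the collection of large sets in that sample.

Let $P$ be the union of $\mathrm{new}(S)$ and, for each $V\in\mathcal G$, a random $\mathrm{sieve}(V,(|V|-L)/2,\beta)$. By Lemma 2(i), a hypothesis that passes $P$ is near no member of $\mathcal G$. So the first feature holds in every outcome.

For the second, fix $V\in\mathcal G$. A hypothesis $x$ with $|V\setminus x|\ge(|V|-L)/2$ is rejected by the sieve of $V$ with probability at most $\sigma^{-\beta}$. Every other $x$ satisfies
$$|x|=|V|-|V\setminus x|+|x\setminus V|>L+|x\mathbin\triangle V| .$$
The total contribution of these other hypotheses to $\Psi(\Lambda)$ is therefore at most
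$$\sigma^{-L}\sum_{x\subseteq F}\sigma^{-|x\triangle V|}=\sigma^{-L}(1+1/\sigma)^n\le3\sigma^{-\beta}\,\Psi(\Lambda).$$
The last step uses $\Psi(\Lambda)\ge\sigma^{-(L-\beta)}$. Summing over $\mathcal G$ gives
$$\mathbb E[\Psi(\Lambda')]\le4g\sigma^{-\beta}\Psi(\Lambda)=\sigma^{1/2-\beta}\Psi(\Lambda)\le\sigma^{-\beta/2}\Psi(\Lambda).$$
Some outcome meets this bound.

(ii) If $|V\cap h|\le L$, then $|h\setminus(V\cap h)|\ge|h|-L$. So each $V$ is exceptional with probability at most $1/\sigma$. The expected exceptional weight is at most $6R^2/\sigma\le1$. □

Whenever the algorithm calls on Lemma 5, it takes the first suitable test in a fixed enumeration. It is thus deterministic.

**Algorithm 2.** Start with $S=\emptyset$, $\Lambda=2^F$, $\mu(F)=1$, and all other weights zero. While $\Lambda\ne\emptyset$, perform the following round. At the end, return $S$.

1. Compute $L$ and ask the test $P$ of Lemma 5(i). If it fails, delete from $\Lambda$ all hypotheses that pass $P$, and end the round. Otherwise let $h$ be the returned candidate.
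2. While $|h|>L$, test $Q\cup\{p_{\rm anc}(h)\}$, with $Q$ from Lemma 5(ii). On success, replace $h$ by the returned candidate. On failure, go to step 4.
3. *(Discovery.)* Replace $h$ by the answer to $\{p_{\rm anc}(h),\neg p_{\rm desc}(h)\}$ until this test fails. Add $h$ to $S$, delete $h$ and its supersets from $\Lambda$, and end the round.
4. *(Reweighting.)* Let $\mathcal A$ contain the sets that $h$ is near and the sets that are exceptional for the last $Q$. Replace $\mu$ by $\mu'$, where
$$\mu'(U)=\frac1R\sum_{V:\,V\cap h=U}\mu(V)\;+\;\begin{cases}R\,\mu(U)&\text{if }U\in\mathcal A,\\ \mu(U)&\text{otherwise.}\end{cases}$$

**Theorem 6.** *Algorithm 2 computes the minimal diagnosis of every SHS instance with at most $m$ minimal candidates. It uses*
$$O\big(\sqrt{mn}\,\log n+m\log^2n\big)$$
*tests. Their size is $O((mn)^9)$ in general, and $O(n^9\log^6n)$ when $m\le n$.*

**Proof.** We bound the three kinds of round separately.

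*Reweightings.* The hypothesis $h$ only shrinks during a round, so it always passes $P$. By Lemma 5, $\mathcal A$ has weight at most $2$. A reweighting therefore takes the total weight from $W$ to at most $(1+1/R)W+2R$. After at most $R$ reweightings, the total is at most $e(1+2R^2)\le6R^2$. So Lemma 5 applies in all rounds up to and including that of an $(R+1)$-st reweighting. We show that this reweighting never occurs.

For the analysis, give each minimal candidate $\delta$ a set $V_\delta\supseteq\delta$, initially $F$. Give it also two counters $a_\delta$ and $c_\delta$, initially $0$. We maintain
$$\mu(V_\delta)\ge R^{\,a_\delta-c_\delta}. \tag{2}$$
Charge each reweighting to one minimal candidate $\delta\subseteq h$. Weights never decrease, so (2) is preserved for the other minimal candidates. For $\delta$ there are two cases.

- Suppose $V_\delta\in\mathcal A$. Before the update $\mu(V_\delta)\le2<R$, so (2) gives $a_\delta\le c_\delta$. Increase $a_\delta$ by one. The weight is multiplied by at least $R$, which preserves (2).
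- Suppose $V_\delta\notin\mathcal A$. Replace $V_\delta$ by $V_\delta\cap h$, which still contains $\delta$, and increase $c_\delta$ by one. The sum in step 4 preserves (2).

In the second case we have $|V_\delta\cap h|>L$. Otherwise $V_\delta\cap h$ would pass $Q$, because $V_\delta$ is not exceptional. Its subset $\delta$ would then pass the test that has just failed.

So in that case $V_\delta$ is large, and $h$ is not near it. The replacement multiplies $|V_\delta|-L$ by at most $1-1/(12\beta)$ and leaves it at least $1$. This quantity starts at no more than $n$. It never increases, because $L$ never decreases. Hence $c_\delta\le12\beta\ln n$.

The first case shows that $a_\delta\le c_\delta+1$ at all times. So $\delta$ is charged at most $24\beta\ln n+1$ times, and there are at most $R$ reweightings.

*Discoveries.* A minimal candidate outside $S$ is never deleted from $\Lambda$, since it passes no failed test and contains no member of $S$. The candidate added in step 3 is minimal and passes $P$. It is therefore new, and belongs to $\Lambda$. In particular it has at least $L-\beta$ faults. Step 3 begins with $|h|\le L$, so it takes at most $\beta+1$ tests. There are at most $m$ discoveries.

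*Failures in step 1.* Initially $\Psi(\Lambda)=(1+1/\sigma)^n\le3$. While $\Lambda\neq\emptyset$ we have $\Psi(\Lambda)\ge\sigma^{-n}$. Each of these failures multiplies $\Psi(\Lambda)$ by at most $\sigma^{-\beta/2}$, so there are at most $1+2(n+1)/\beta$ of them.

The algorithm thus terminates. It does so with $\Lambda=\emptyset$, and hence with $S=\Delta_\preceq$.

Each success in step 2 reduces $|h|-L$ by more than a sixth, so that step takes $O(\log n)$ tests per round. The total is
$$O\big(n/\beta+(R+m)\log n+m\beta\big)=O\big(\sqrt{mn}\log n+m\log^2n\big).$$
The tests have size $O(m+g\sigma)=O(n^3R^6)$, where $R=O(\sqrt{mn}+m\log n)$. □

**Corollary 1.** *With tests of size $O((mnN)^9)$, the minimal diagnosis of an $(m,N)$-instance of MHS can be computed deterministically with $O(\sqrt{mnN}\log(nN)+m\log^2(nN))$ tests.*

**Proof.** Represent an $N$-bounded multiset $h$ by the set $\{(f,k):1\le k\le h(f)\}$, over $nN$ artificial faults. Run Algorithm 2 on the $N$-bounded candidates, adding $p_{\rm anc}(\top)$ to every test.

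The algorithm applies $p_{\rm anc}$ only to returned candidates, so these properties translate directly. The property $\neg p_{\rm desc}(B)$ becomes $\neg p_{\rm desc}(u)$, where $u(f)$ is the largest $k$ with $(f,k)\in B$, or $0$ if there is none. □

### 6.4 Comparison of the Hypothesis Spaces

**Proof of Theorem 1.** We begin with (b). The statement for SqHS follows from Theorems 3(i) and 4.

For MHS, let $D=\min(m,N)\le n$. Set $d=\lceil D/4\rceil$, $r=\lfloor m/d\rfloor$ and $\lambda=\ln(2snN)$. If $r\le n/(200\lambda)$, Theorem 2 applies and gives $\Omega(\sqrt{mnD/\lambda})$. Otherwise $n/\lambda<200m/d$, so $\sqrt{mnD/\lambda}=O(m)$. With Theorem 3(i), both cases give
$$T_{\rm MHS}=\Omega\big(m+\sqrt{mnD/\lambda}\big). \tag{3}$$
For $N=1$, the same argument proves (3) for SHS. The upper bound for SHS is Theorem 6. For MHS it is Theorem 5 when $m\le N$, and Corollary 1 when $N<m$.

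In (a) we have $\lambda=\Theta(\log n)$.

- For SqHS, use Theorems 3(ii) and 4.
- For SHS, use (3), which applies because the $n$ singletons are incomparable, together with Theorem 6. The tests of that theorem have size at most $n^{10}$ for large $n$.
- For MHS, use Theorem 2 with $r=1$ and $d=\lceil m/4\rceil$. Then $M\ge n$, and the bound is $\Omega(m\sqrt{n\log n})$. Theorem 5 matches it. □

**The same systems in two spaces.** The solver of Theorem 2 produces a finite set $\Delta$ of multisets. Write each of them as a non-decreasing word of unobservable faults, followed by one observable event. An acyclic automaton generates these behaviours. When the event is observed, the minimal diagnoses in MHS and SqHS differ only in notation. In the setting of Theorem 1(a), this class of systems needs $\Omega(m\sqrt{n\log n})$ MHS tests, but only $O(m\log n)$ SqHS tests.

**Determinism is necessary.** Let $w$ be a non-minimal SHS candidate, and let $k$ be the largest value of $|w\setminus h|$ over candidates $h\subseteq w$. Take the powers of two $E\le n$ in decreasing order. For each, test $p_{\rm anc}(w)$ with a freshly drawn $\mathrm{sieve}(w,E,1)$, and stop at the first success. With probability at least $1/2$, a success occurs at some $E>k/2$. Replacing $w$ by its answer reduces $k$ by more than $k/12$.

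Repeat such passes, with a minimality test after each. This finds a minimal candidate in $O(\log^2n)$ expected tests. Through the encoding of Corollary 1, a randomised strategy needs only $O(m\log^2(nN))$ expected tests of polynomial size in SHS or MHS.

## 7 Related Work

### 7.1 Connection with the General Theory of Diagnosis

The spaces, properties and solver model are those of GHT. The outer loop of Theorem 5 and the discovery step of Algorithm 2 come from their strategy PLS+r.

GHT observe that a minimal diagnosis in an abstract space can be recovered from one in a refined space, and conclude that refinement makes diagnosis at least as hard. Our results are compatible with that reduction. It transfers the output from one space to the other, but it does not turn a small test of the refined space into a small test of the abstract one. We make no claim about the time a solver spends on an individual test.

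### 7.2 Few and Simple Satisfiability Calls

With cardinality constraints, binary search finds one minimal solution in logarithmically many calls. Marques-Silva and Janota (2014) study the number of SAT calls needed to select minimal sets.

The work closest to ours avoids cardinality constraints. Kullmann and Marques-Silva (2015) compute a maximal autarky with $2\sqrt n$ simple calls, using an oracle that also reports the variables of a refutation. Mencía, Ignatiev, Previti and Marques-Silva (2016) obtain sublinear numbers of simple calls for one minimal correction subset. The idea of balancing the progress made by successes against that made by failures is present in this line of work, and Lemma 4 is a variant of it. Our contribution concerns the dependence on the number of solutions and on the hypothesis space, with matching lower bounds.

### 7.3 Enumeration with an Oracle

Ehlers (2015) enumerates Pareto fronts of integer vectors with a feasibility oracle. In our notation he uses $O(mn\log N)$ calls, plus a term for the maximal infeasible points. Amadori et al. (2026) enumerate the maximal reasons of tree ensembles, with a number of NP calls per reason that is linear in the number of thresholds. Both bounds charge a complete search to every solution. For the tests considered here, Theorem 6 shows that separate searches can be avoided for sets. Theorems 2 and 5 show that they are optimal up to a constant factor for multisets, in the setting of Theorem 1(a).

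### 7.4 Origin of the Techniques

Lemma 1 extends to integer boxes the familiar case distinction between short and long clauses, used for example in Angluin's (1990) lower bounds for equivalence queries. Lemma 2 is a form of approximate counting by random clauses, in the tradition of Ajtai (1983) and Stockmeyer (1983). The link in Lemma 3 between monotone factors and embeddings in a periodic word is folklore. The weights in Algorithm 2 draw on the promotion step of Winnow (Littlestone, 1988) and on Clarkson's (1995) sampling with reweighting.

## 8 Conclusion and Future Work

For deterministic strategies with polynomial-size tests, we have determined the number of tests up to logarithmic factors for sets and sequences, and for multisets when $\min(m,N)\le n$. In the setting of Theorem 1(a), the bounds for sequences and multisets are tight up to constants. Choosing a hypothesis space also fixes the language of the tests, and a finer space can be cheaper to search.

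Three questions remain open.

- **Many candidates with large counts.** For multisets with both $m$ and $N$ much larger than $n$, our bounds need not meet. Up to logarithmic factors, the lower bound is $m+n\sqrt m$ and the upper bound is $m+\sqrt{mn\min(m,N)}$.
- **Computation between tests.** Algorithm 1 runs in time polynomial in $m$, $n$ and $N$. Algorithm 2 maintains exponentially large tables, and we do not know whether a deterministic polynomial-time strategy can match its number of tests.
- **Minimal conflicts.** Our lower bounds use the solver's freedom to return the whole test as a conflict. We do not know whether the bound for multisets survives when every conflict must be minimal.
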